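# Optimistic Gittins Indices with Many Arms: A Regret Staircase and the Cost of Looking Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed number of Bernoulli arms, the optimistic Gittins index (OGI) policy of Farias and Gutin meets the Lai–Robbins bound for every lookahead $K$, as do Thompson sampling and Bayes UCB. We ask what separates these policies when the horizon $T$ is a power of the number of arms $A$. For Beta priors, we find the Bayesian regret of each, and of the Bayes-optimal policy, with exact constants. Take uniform priors and $T=A^{1+q}$, where $q>1$ is not an integer, and let $m=\lfloor q\rfloor$. The optimal regret is asymptotic to $mA$. Thompson sampling and Bayes UCB incur $(m+1)A$, and OGI incurs $\frac{2K+1}{K+1}mA$. Thus, a better approximation to the Gittins index gives a worse policy. OGI beats its competitors when $q<2$ but loses when $q>3$, and the reversal is caused by events of vanishing probability. A slightly larger discount factor attains the optimum without knowledge of the horizon. When $A/\sqrt T\to\infty$, OGI with $K=1$ has regret $(2+o(1))\sqrt T$, with no subsampling of arms.

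**Keywords:** multiarmed bandits • Gittins index • Bayesian regret • many arms

## 1. Introduction

Bandit algorithms are usually compared by fixing the arms and letting the horizon grow. By that standard, the leading Bayesian algorithms for the Bernoulli bandit are tied. Farias and Gutin (2022) proved that their optimistic Gittins index (OGI) policy attains the lower bound of Lai and Robbins (1985), whatever the number $K$ of steps that the index looks ahead. Thompson sampling (TS) and Bayes UCB attain the same bound.

In simulations they are not tied. With $A=100$ arms and horizon $T=10^6$, Farias and Gutin report Bayesian regrets of 287 for OGI with $K=1$, 348 for TS, and 381 for Bayes UCB. That horizon is only $A^3$, and the differences are comparable to the number of arms. This suggests a question: *when the horizon is a power of the number of arms, is OGI better than its competitors, and what is lookahead worth?* Existing analyses cannot answer it, for two reasons:

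1. Rare Instances: A Lai–Robbins analysis absorbs the cost of underestimating the best arm into an instance-dependent constant. With many arms, that cost is part of the leading term.

2. Logarithmic Factors: For $T\gg A^2$, the known Bayesian upper and lower bounds differ by powers of $\log T$. The policies in question differ by constant factors.

The table gives our answer for uniform priors and $T=A^{1+q}$. Entries are asymptotic Bayesian regrets, and OGI uses its original discount factor $1-1/t$.

| Range of $q$ | Optimal policy | OGI, $K=1$ | OGI, general $K$ | TS and Bayes UCB |
|---|---|---|---|---|
| $(0,1)$ | order $\sqrt T$ | $2\sqrt T$ | $\frac{3K+1}{\sqrt{2K(K+1)}}\sqrt T$ | $A$ |
| $(1,2)$ | $A$ | $1.5A$ | $\frac{2K+1}{K+1}A$ | $2A$ |
| $(2,3)$ | $2A$ | $3A$ | $\frac{2K+1}{K+1}\,2A$ | $3A$ |
| $(3,4)$ | $3A$ | $4.5A$ | $\frac{2K+1}{K+1}\,3A$ | $4A$ |

Our contributions, which cover all Beta priors with bounded density, are the following:

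1. Optimal Regret: The Bayes-optimal regret per arm converges to an integer-valued staircase. OGI with a slightly larger discount factor attains it without knowing $T$.

2. Exact Regret of the Algorithms: TS and Bayes UCB pay for exactly one unnecessary failure per arm. OGI instead pays a multiplicative factor, which increases strictly with $K$. With very many arms, OGI is polynomially better than both.

3. Typical Performance: After an event of vanishing probability is removed, OGI beats TS and Bayes UCB on every step of the staircase, including those where its expected regret is larger.

### 1.1. Relevant Literature

**1.1.1. A Fixed Number of Arms.** Lai (1987) showed that the optimal Bayesian regret has order $\log^2T$; see also Kaufmann (2018). Frequentist optimality of Bayes UCB and TS is proved in Kaufmann et al. (2012a, b) and Agrawal and Goyal (2013). Our upper bound for TS borrows the probability-matching argument of Russo and Van Roy (2014).

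**1.1.2. Many Arms.** The closest work is Bayati et al. (2020). For priors such as the uniform one, they prove a lower bound of order $\min(A,\sqrt T)$. They also bound the regret of UCB by $O(A\log^2T)$ and that of subsampled UCB by $\sqrt T$ times logarithmic factors. For Bernoulli rewards and noninteger $q>1$, we replace this logarithmic gap with an exact constant. We also use their idea of finding an arm whose sample mean never looks bad. Overman and Bayati (2026) study annealed softmax policies in this model, and Chan and Hu (2019) adjust confidence bounds to polynomially many arms. We know of no earlier determination of the constants in our table.

With infinitely many uniform arms and a known horizon, the optimal regret is asymptotic to $\sqrt{2T}$ (Berry et al. 1997, Bonald and Proutière 2013); Chan and Hu (2018) treat other rewards. The principle that trying an arm costs one failure comes from this literature. For an unknown horizon, Bonald and Proutière give purpose-built policies whose regret approaches $2\sqrt T$. We show that unmodified OGI attains that constant.

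**1.1.3. Gittins Indices for Patient Agents.** Kelly (1981) showed that the Bernoulli Gittins policy tends to a least-failures rule as the discount factor tends to one. Failure counts organize our analysis too. For Gaussian arms, Russo (2021) relates the Gittins index to Bayes UCB.

### 1.2. Structure of the Paper

Section 2 gives the model. Section 3 describes the index and decomposes regret. Section 4 states the main theorems and reduces the first to four lemmas. Section 5 discusses simulations, and Section 6 concludes. The appendices contain the remaining proofs.

## 2. Model and Preliminaries

### 2.1. Arms

There are $A$ Bernoulli arms with independent $\mathrm{Beta}(a,b)$ means $\theta_i$, where $a,b\ge1$ are fixed. We work with the failure probabilities $L_i=1-\theta_i$. Let $L^*=\inf_iL_i$ and $\Delta_i=L_i-L^*$, and for finite $A$ let $i^*$ be the best arm. The outcomes of successive pulls of an arm are drawn in advance and form its *tape*.

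An arm with $s$ successes and $f$ failures is in state $y=(s,f)$. Its failure probability $L$ then has law $\mathrm{Beta}(b+f,a+s)$. Put
$$n_y=a+b+s+f,\qquad \mu_y=\frac{b+f}{n_y},\qquad F_y(x)=\mathbb P_y(L\le x),\qquad G_y(x)=\mathsf E_y(x-L)^+ .$$
We drop the subscript when $y=(0,0)$. Appendix A verifies the following elementary facts.

- **(F1)** $F_y$ and $G_y$ are nondecreasing in $s$ and nonincreasing in $f$.
- **(F2)** For fixed $y$, as $x\to0$, $F_y(x)\sim D_yx^{b+f}$ with $D_y>0$, and $G_y(x)\sim xF_y(x)/(b+f+1)$.
- **(F3)** For $x\ge0$ and $h\ge1$, we have $F_y(x)\le(n_yx)^{b+f}$, $F_y(hx)\le h^{b+f}F_y(x)$, and $G_y(hx)\le h^{b+f+1}G_y(x)$.
- **(F4)** For $x\ge0$ and either sign, $\mathbb P_y(\pm(\sqrt L-\sqrt{\mu_y})\ge x)\le e^{-n_yx^2}$.

### 2.2. Policies

Let $\pi_t$ be the arm pulled in period $t$, and let $y_i(t)$ be the state of arm $i$ at the start of that period. Given the history $\mathcal F_{t-1}$, the $L_i$ are independent with the laws specified by their states.

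Each policy that we study assigns arm $i$ a *loss index* $u_{i,t}$ and pulls the arm with the smallest one. Ties go to the smallest label. Write $p_t=\min_iu_{i,t}$.

- **TS** draws each $u_{i,t}$ independently from $F_{y_i(t)}$.
- **Bayes UCB** takes $u_{i,t}$ to be the quantile of $F_{y_i(t)}$ at level $1/\max(t,2)$.
- **OGI** has a fixed lookahead $K<\infty$ and discount factors $\gamma_t=1-1/H_t$, where $H_t\ge1$. It takes $u_{i,t}=u_t(y_i(t))$, where $u_t(y)$ is the unique zero of the increasing function

$$W_y(x)=\sup_{1\le\tau\le K}\mathsf E_y\Big[\sum_{j=1}^{\tau}\gamma_t^{j-1}(x-L)+\mathbb 1\{\tau=K\}\,\gamma_t^KH_t\,(x-L)^+\Big].\tag{1}$$

Here $\tau$ ranges over stopping times of the tape. The equation $W_y(x)=0$ is Equation (3) of Farias and Gutin (2022) with retirement reward $1-x$, so $1-u_t(y)$ is their index.

We consider *linear* schedules, $H_t\sim\beta t$ with $0<\beta<\infty$, and the *inflated* schedule $H_t=t\log^2(et)$. The original schedules $H_t=t$ and $H_t=t+\alpha$ are linear with $\beta=1$.

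### 2.3. Bayesian Regret

The realized regret is $R=\sum_{t\le T}\Delta_{\pi_t}$, and $\mathrm{Regret}=\mathsf E R$. We write $\mathrm{Regret}^*$ for its infimum over all policies, including those that know $T$. Let $N_i$ be the number of pulls of arm $i$ by time $T$, and let $J$ be the number of arms tried.

Throughout,
$$\rho=A^{-1/b},\qquad\lambda=\log^2T,\qquad\eta=e^{-\sqrt{\log T}}.$$
By (F2), $\rho$ is the scale of $L^*$: we have $\mathsf EL^*=O(\rho)$ and $\mathbb P(L^*\le x\rho)\le Cx^b$. Note that $\eta=T^{-o(1)}$ is smaller than every power of $1/\log T$.

The notation $\tilde O$ hides powers of $\log T$. Constants $c,C>0$ may change between occurrences, and inequalities are asserted for large $T$.

## 3. Optimistic Indices after a Few Failures

### 3.1. Properties of the Index

Let $\kappa_y=\mathsf E_y[1-(1-L)^K]$, the probability of a failure in the next $K$ pulls. The lookahead enters our results only through this quantity.

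**Lemma 1.** *The OGI loss index has the following properties.*

*(i) With $u=u_t(y)$, we have $0<u\le\mu_y$ and $\mu_y-u\le H_tG_y(u)\le K\mu_y$.*

*(ii) The index $u_t(s,f)$ is nonincreasing in $s$ and nondecreasing in $f$.*

*(iii) For fixed $f$, $H_tG_y(u_t(y))-\kappa_y\to0$ as $t\to\infty$, uniformly in $s$.*

**Proof.** See Appendix A. □

Let $\ell_t$ be the loss index of an untried arm, with the convention $\ell_t=0$ for TS. For OGI with a linear schedule, Lemma 1 gives
$$tG(\ell_t)\to r:=\frac{1-\mathsf E\,\theta_1^K}{\beta}.\tag{2}$$
Hence $\ell_t$ is asymptotic to a constant multiple of $t^{-1/(b+1)}$.

### 3.2. Renting and Buying

The following heuristic explains the results and is not used in the proofs. Suppose that a policy has found an arm with failure probability $x\approx\rho$ and has set aside another arm in state $y$. Leaving that arm alone forgoes an expected gain of $G_y(x)$ per period. Playing it until its next failure costs about one. This is a rent-or-buy problem of the kind studied by Karlin et al. (1988).

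Since $G_y(x)\approx\rho^{b+f+1}$, buying is worthwhile when $T\rho^{b+f+1}\gg1$. TS and Bayes UCB buy as soon as $tF_y(x)\approx t\rho^{b+f}$ reaches one, which is one level too early. OGI waits until $\beta tG_y(x)=\kappa_y$. That is the correct scale, but by then it has paid $\kappa_y/\beta$ in rent. A longer lookahead raises $\kappa_y$ and prolongs the wait.

To make this accounting exact, define
$$\mathrm{Buy}=\sum_{t\le T}\big(L_{\pi_t}-(p_t\vee L^*)\big)^+,\qquad \mathrm{Rent}=\sum_{t\le T}(p_t-L^*)^+ .$$
Because $L_{\pi_t}\ge L^*$, the following identity holds period by period:
$$R=\mathrm{Buy}+\mathrm{Rent}-\sum_{t\le T}(p_t-L_{\pi_t})^+ .\tag{3}$$
For OGI and Bayes UCB, $p_t$ is $\mathcal F_{t-1}$-measurable, so
$$\mathsf E[(p_t-L^*)^+\mid\mathcal F_{t-1}]\le\sum_ig_{i,t},\qquad g_{i,t}:=G_{y_i(t)}(p_t).\tag{4}$$
For OGI, Lemma 1(i) gives $g_{i,t}\le K/H_t$. In particular, the last sum in (3) then has expectation $O(\log T)$.

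## 4. Analysis and Regret Bounds

Let $A,T\to\infty$ with
$$\frac{\log T}{\log A}\to1+\frac qb,\qquad 0<q<\infty.\tag{5}$$
Equivalently, $T=\rho^{-(b+q)+o(1)}$. Put $m=\lfloor q\rfloor$.

**Theorem 1.** *Assume (5), where $q>1$ is not an integer.*

*(a) $\mathrm{Regret}^*\sim mA$. For every $K$, OGI with the inflated schedule attains this asymptotically.*

*(b) OGI with a linear schedule has $\mathrm{Regret}\sim(1+r)mA$.*

*(c) TS and Bayes UCB have $\mathrm{Regret}\sim(m+1)A$. This part also holds for $0<q<1$.*

For every prior in our class, $r$ increases strictly with $K$. For the uniform prior and $\beta=1$, it equals $K/(K+1)$.

**Proof.** We bound the terms of (3) using four lemmas. Each assumes (5) and is proved in Appendix C or D.

**Lemma 2** (Upper Bound on Buying). *For OGI with either kind of schedule, assume $q\ge1$ and let $k=m$. For TS and Bayes UCB, let $k=m+1$. Then*
$$\mathsf E\,\mathrm{Buy}\le k\,\mathsf EJ+\mathrm{Regret}/\lambda+\tilde O(A\eta).$$

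**Lemma 3** (Lower Bounds). *Suppose that $q$ is not an integer.*

*(i) If $q>1$, any sequence of policies with $\mathrm{Regret}=O(A)$ has $\mathrm{Regret}\ge(m-o(1))A$. If the policy is OGI, then also $\mathsf E\,\mathrm{Buy}\ge(m-o(1))A$.*

*(ii) TS and Bayes UCB have $\mathsf E[R\mathbb 1_{\mathcal D}]\ge(m+1-o(1))A$ for any events $\mathcal D$ with $\mathbb P(\mathcal D)\to1$.*

**Lemma 4** (Policies That Pay No Rent). *For TS, Bayes UCB, and OGI with the inflated schedule,*
$$\mathsf E\sum_{t\le T}\mathbb 1\{\pi_t\ne i^*\}(p_t-L^*)^+\le\mathrm{Regret}/\lambda+o(A).$$

**Lemma 5** (Rent under a Linear Schedule). *If $q>1$ is not an integer, OGI with a linear schedule has $\mathsf E\,\mathrm{Rent}\sim mrA$.*

Periods with $\pi_t=i^*$ have no regret. For the policies of Lemma 4, identity (3) and Lemma 2 therefore give
$$(1-2/\lambda)\,\mathrm{Regret}\le(k+o(1))A.$$
Lemma 3 supplies the matching lower bounds, which proves (a) and (c).

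For (b), identity (3) and Lemmas 2 and 5 give $\mathrm{Regret}\le(m+mr+o(1))A$. Lemma 3(i) then applies, and (3) gives the reverse inequality. □

### 4.1. More Arms Than Can Be Tried

When arms are still more plentiful, OGI leaves most of them untried.

**Theorem 2.** *Let $T\to\infty$ and $A/T^{b/(b+1)}\to\infty$, where $A=\infty$ is allowed. Put $w=(b+1)r$, and let $D=D_{(0,0)}$ be as in (F2). Then OGI with a linear schedule has*
$$\mathrm{Regret}\sim(1+w)\Big(\frac{T^b}{Dw^b}\Big)^{1/(b+1)}.$$

**Proof.** See Appendix E.1. □

For the uniform prior and $\beta=1$, we have $D=1$ and $w=2K/(K+1)$. This gives the OGI entries in the first row of the table. In general, the constant is smallest at $w=b$. For every $\mathrm{Beta}(1,b)$ prior, the simplest configuration, $K=1$ and $\gamma_t=1-1/t$, gives exactly this value.

## 5. Implications for Computational Experiments

Of the $m$ rent payments in Theorem 1(b), all but the first come from rare sample paths.

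**Proposition 1.** *In the setting of Theorem 1(b), there are events $\mathcal D$ with $\mathbb P(\mathcal D)\to1$ such that*
$$\mathsf E[R\mathbb 1_{\mathcal D}]\le(m+r+o(1))A.$$

**Proof.** See Appendix E.2. □

When $\beta=1$, we have $r<1$. By Lemma 3(ii), removing rare events does not help TS or Bayes UCB. A simulation with too few replications can therefore favor OGI even where its Bayesian regret is larger.

The large experiment of Farias and Gutin has $q=2$, which lies between two steps. Our error terms also decay slowly, so we make no numerical prediction for $A=100$.

## 6. Conclusions

Letting the number of arms grow separates algorithms that the Lai–Robbins criterion cannot distinguish. OGI draws the optimal number of failures from a typical arm, whereas TS and Bayes UCB draw one more. With discount factor $1-1/t$, however, OGI draws them late, and a longer lookahead increases the delay. Inflating the schedule removes this cost on every step of the staircase.

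We have not determined the transitions at integer $q$, where monotonicity in $T$ only places the regret between adjacent steps. Our proofs also require $K<\infty$. Letting $K\to\infty$ in Theorem 1 suggests, but does not prove, that exact Gittins indices with discount factor $1-1/t$ incur twice the optimal regret in this regime.

## Appendix A. Beta Facts and Proof of Lemma 1

Fact (F1) follows from likelihood ratio ordering, and (F2) from integrating the density.

For (F3), the density divided by $x^{b+f-1}$ is nonincreasing. This gives both scaling inequalities, and also
$$F_y(x)\le\frac{\Gamma(n_y)\,x^{b+f}}{\Gamma(b+f+1)\Gamma(n_y-b-f)}\le(n_yx)^{b+f}.$$

For (F4), write $L=X/(X+X')$ with independent Gamma variables of shapes $b+f$ and $a+s$. Chernoff's bound for $(1-z)X-zX'$ bounds the tail of $L$ beyond $z$, on either side of $\mu_y$, by $\exp(-n_y\,\mathrm{kl}(\mu_y,z))$. The Bernoulli divergence satisfies $\mathrm{kl}(\mu,z)\ge(\sqrt\mu-\sqrt z)^2$.

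**Proof of Lemma 1.** We omit the subscript $t$.

(i) The rule $\tau=1$ gives $W_y(\mu_y)\ge0$, so $u\le\mu_y$. Replacing $u-L$ by its positive part after the first pull gives
$$0=W_y(u)\le u-\mu_y+HG_y(u).$$
This also forces $u>0$. The rule $\tau=K$ gives
$$0\ge H(1-\gamma^K)(u-\mu_y)+\gamma^KHG_y(u).$$
Substituting $u-\mu_y=G_y(u)-\mathsf E_y(L-u)^+$, we obtain
$$HG_y(u)\le H(1-\gamma^K)\,\mathsf E_y(L-u)^+\le K\mu_y.$$

(ii) We have $W_y=W_y^K$, where $W_y^0=HG_y$ and
$$W_y^k=x-\mu_y+\gamma\big[(1-\mu_y)(W^{k-1}_{(s+1,f)})^++\mu_y(W^{k-1}_{(s,f+1)})^+\big].$$
We claim that each $W^k_y$ is nondecreasing in $s$ and nonincreasing in $f$. For $k=0$, this is (F1). Inductively, raising $s$ or lowering $f$ reduces $\mu_y$, raises both continuation values, and shifts weight to the larger one. The claim implies (ii).

(iii) Fix $y$ and let $H\to\infty$. By (i), $u\to0$. Let $\sigma$ be the time of the first failure, so that $\mathsf E_y[L(\sigma\wedge K)]=\kappa_y$. The rule $\tau=\sigma\wedge K$ gives
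$$0\ge-\kappa_y+\gamma^K(1-u)^KHG_y(u).$$

There are finitely many nonrandomized stopping rules, so one of them attains the supremum $0$. Suppose that it stops before time $K$ along the all-success path. Then $\mathbb P(\tau=K\mid L)\le KL$, and by (i) its value is at most $Ku-\mu_y+K^2u$. This is negative for large $H$. Hence the optimal rule has $\tau\ge\sigma\wedge K$, and
$$0\le Ku-\gamma^K\kappa_y+HG_y(u).$$
Thus $HG_y(u)\to\kappa_y$. The convergence is uniform in $s$ because both quantities are at most $K\mu_y$, which tends to zero as $s\to\infty$. □

## Appendix B. High-Probability Events

Assume (5), and put $\bar\rho=\lambda^2\rho$ and $t_0=\lceil\sqrt A\rceil$. An event is *negligible* if its probability is $O(T^{-k})$ for every $k$. The quantities we average are polynomially bounded in $T$, so negligible events may be ignored.

Call an arm *$z$-clean* if, for every $n$, its tape has at most $zn$ failures among its first $n$ entries. Given $L$, the sample means form a reverse martingale. The maximal inequality therefore gives, for $z\le1$,
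$$\mathbb P(\text{not $z$-clean}\mid L)\le L/z,\qquad \mathbb P(\text{$z$-clean})\ge F(z/2)/2\ge cz^b.\tag{B.1}$$
Every state of a $z$-clean arm has either $f=0$ or $\mu_y\le(b+1)z$.

**Lemma B.1.** *For each of the three policies, there is an event $\mathcal G$ with negligible complement on which the following hold for all $i$ and all $t\le T$.*

*(i) With $y=y_i(t)$, both $\sqrt{L_i}$ and $\sqrt{u_{i,t}}$ lie within $\sqrt{\lambda/n_y}$ of $\sqrt{\mu_y}$.*

*(ii) We have $L^*\le\bar\rho$ and $p_t\le\ell_t\vee\bar\rho$. In particular, $p_t\vee L^*\le T^{-c}$ for $t>t_0$.*

**Proof.** (i) For $L_i$ and the TS samples, use (F4) and a union bound. For Bayes UCB, use (F4) and the fact that the quantile level lies in $[1/T,1/2]$. For OGI, a violation would give, by Lemma 1(i) and (F4),
$$\lambda/n_y\le\mu_y-u_{i,t}\le H_tG_y(u_{i,t})\le H_te^{-\lambda}.$$
This is impossible because $n_y$ and $H_t$ are $\tilde O(T)$.

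(ii) The probability $\mathbb P(L^*>\bar\rho)\le e^{-AF(\bar\rho)}$ is negligible. Under TS, each $p_t$ has the law of $L^*$, so a union bound suffices. For the other policies, (B.1) shows that some arm is $\lambda\rho$-clean outside a negligible event. That arm's index is at most $\ell_t$ while $f=0$, and at most $2\mu_y\le\bar\rho$ afterward. □

Call period $t$ *settled* if $|p_t-L_{\pi_t}|\le L_{\pi_t}/\lambda$. Let $U$ be the number of unsettled periods up to $T$. On $\mathcal G$, a period in which arm $i$ is pulled is settled once $n_{y_i(t)}\ge36\lambda^3/L_i$. Since the prior density is bounded,
$$\mathsf EU\le A\,\mathsf E\min(T,36\lambda^3/L_1)+o(1)=\tilde O(A).\tag{B.2}$$

Write $M_i=\min_{j\ne i}L_j$. Then $\Delta_i=(L_i-M_i)^+$, and $M_i$ is independent of $L_i$. The bounded density also gives
$$\mathsf E[\Delta_i^{-1}\mathbb 1\{\Delta_i\ge1/T\}]=O(\log T),\qquad\mathbb P(0<\Delta_i<1/T)=O(1/T).\tag{B.3}$$

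The next lemma shows that OGI rarely undervalues any of the best arms.

**Lemma B.2.** *Consider OGI with a linear schedule, and put $d=\rho\eta^2$. There is an event $\mathcal H$ with $\mathbb P(\mathcal H^c)\le T^{-c}$ on which every arm with $L_i\le\rho/\eta$ satisfies*
$$u_{i,t}\le\ell_t\vee(L_i+d)\quad\text{for all }t.$$

**Proof.** Put $\delta=1/(4b+4)$, $z=\rho^{1-\delta}$, and $t'=\rho^{-(b+1/2)}$. By (B.1), the expected number of arms with $L_i\le\rho/\eta$ that are not $z$-clean is at most
$$AF(\rho/\eta)\,\frac{\rho}{\eta z}=\rho^{\delta-o(1)}.$$
We may therefore suppose that all such arms are $z$-clean.

States with $f=0$ have index at most $\ell_t$. The other states of a clean arm have index at most $(b+1)z$. This is less than $\min_{t\le t'}\ell_t$, which has order $\rho^{1-2\delta}$. It remains to treat $t>t'$.

For each $x\in\frac d2\mathbb N$ with $x\le2\rho/\eta$, let $\mathcal S_x$ be the set of states $y$ such that $\mu_y\le(b+1)z$ and $u_t(y)\ge x+d/2$ for some $t>t'$. For such $y$ and $t$, Lemma 1(i) gives
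$$F_y(x)\le\frac2d\,G_y(u_t(y))\le\frac{Cz}{dt'}.$$
Stopping the tape at its first visit to $\mathcal S_x$ shows that
$$\mathbb P(L_i\le x\text{ and tape $i$ visits }\mathcal S_x)\le\frac{Cz}{dt'}.$$
Any remaining violation of the lemma produces one of these events, with $x\in[L_i,L_i+d/2)$. There are $O(A\eta^{-3})$ pairs $(i,x)$, so their total probability is at most $\rho^{1/2-\delta-o(1)}$. □

## Appendix C. The Cost of Buying

### C.1. Proof of Lemma 2

We work on $\mathcal G$. Periods with $t\le t_0$ or $\Delta_{\pi_t}<1/T$ contribute at most $t_0+1$ to Buy.

*Arms with $L_i\le\eta$ and $\Delta_i\ge1/T$.* By Lemma B.1(i), the $j$th pull of such an arm contributes at most
$$2\sqrt{L_i}\,(\sqrt{L_i}-\sqrt{p_t})^+\le4\sqrt{\lambda L_i/j}.$$
The arm's total contribution is therefore at most
$$8\sqrt{\lambda L_iN_i}\le\frac{N_i\Delta_i}{\lambda}+\frac{16\lambda^2L_i}{\Delta_i}.\tag{C.1}$$
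By (B.3), these arms contribute at most $\mathrm{Regret}/\lambda+\tilde O(A\eta)$ in expectation.

*Arms with $L_i>\eta$.* Suppose that such an arm is pulled in state $y=(s,f)$ at a time $t>t_0$. Since $p_t\le T^{-c}$, Lemma B.1(i) forces $n_y\le16\lambda/\eta=T^{o(1)}$.

For OGI, $\mu_y\ge1/n_y\ge2p_t$, so Lemma 1(i) and (F3) give
$$1/2\le H_t(n_yp_t)^{b+f+1}.$$
For Bayes UCB, (F3) gives $1\le t(n_yp_t)^{b+f}$. In either case, $f\ge k$ would imply
$$t\,p_t^{\,b+m+1}\ge T^{-o(1)}.\tag{C.2}$$
But $T\bar\rho^{\,b+m+1}\le T^{-c}$ because $q<m+1$. Also $t\ell_t^{b+m+1}\le C\ell_t\le T^{-c}$. For OGI, this uses $t\ell_t^{b+1}=O(1)$ and $m\ge1$; for Bayes UCB, it uses $t\ell_t^b=O(1)$. Thus (C.2) contradicts Lemma B.1(ii), and $f<k$.

For TS, a pull with $f\ge k$ requires a sample at most $\bar\rho$. By (F3), the expected number of such pulls is at most
$$AT(16\lambda\bar\rho/\eta)^{b+m+1}\le AT^{-c}.$$

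Finally, the expected sum of $L_{\pi_t}$ over pulls made with $f<k$ equals the expected number of failures on those pulls. That number is at most $kJ$. □

### C.2. Proof of Lemma 3

Let $f_i$ be the number of failures of arm $i$ by time $T$. Put $V_B=\sum_iL_i(N_i\wedge B)$, so that $0\le V_B\le AB$. Then
$$R\ge V_B-ABL^*,\qquad\mathrm{Buy}\ge V_B-t_0-ABT^{-c}\ \text{ on }\mathcal G.\tag{C.3}$$
Suppose that, for every fixed $B$,
$$\frac1A\sum_i\mathbb P(N_i<B,\ f_i<k)\to0.\tag{C.4}$$
Let $\sigma_{i,k}$ be the position of the $k$th failure on tape $i$. Outside the event in (C.4), we have $N_i\wedge B\ge\sigma_{i,k}\wedge B$. Hence
$$\liminf\mathsf EV_B/A\ge\mathsf E[L_1(\sigma_{1,k}\wedge B)],$$
and the right side increases to $k$ as $B\to\infty$. Removing an event of vanishing probability changes $\mathsf EV_B$ by $o(A)$. By (C.3), it suffices to prove (C.4) with $k=m$ in part (i) and $k=m+1$ in part (ii).

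*Part (i).* Each period not spent on $i^*$ costs at least $M_{i^*}-L^*$. Therefore
$$R\ge\sum_i(T-N_i)(M_i-L_i)^+.$$
Condition the $i$th term on $\mathcal F_T$ and $M_i$, and apply (F1). For any $\epsilon>0$,
$$\mathrm{Regret}\ge(T-B)\,G_{(0,m-1)}(\epsilon\rho)\sum_i\mathbb P(N_i<B,\ f_i<m,\ M_i\ge\epsilon\rho).$$
The factor before the sum has order $T\rho^{b+m}\to\infty$, so the sum is $o(A)$. Since $\mathbb P(M_i<\epsilon\rho)\le C\epsilon^b$, letting $\epsilon\to0$ proves (C.4).

*Part (ii), Bayes UCB.* By (B.2), with probability tending to one, some period $t\in[T/2,T]$ is settled and $L^*\ge\rho/\lambda$. All indices in that period are then at least $\rho/(2\lambda)$. An arm with $f\le m$ would have index $O(T^{-1/(b+m)})=o(\rho/\lambda)$. So every arm has at least $m+1$ failures.

*Part (ii), TS.* Consider the martingale $Z_t=\mathbb P(L^*\le\epsilon\rho\mid\mathcal F_{t-1})$. It stays below $1/2$ forever with probability at least $1-C\epsilon^b$.

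Arm $i$ is pulled if its sample is at most $\epsilon\rho$ and all other samples are larger than $\epsilon\rho$. When $Z_t\le1/2$ and the arm has at most $m$ failures, this has conditional probability at least $h=F_{(0,m)}(\epsilon\rho)/2$. Counting the first $B$ pulls of the arm gives
$$B\ge\mathsf E[N_i\wedge B]\ge Th\,\mathbb P\big(N_i<B,\ f_i\le m,\ \sup\nolimits_tZ_t\le1/2\big).$$
Since $Th\to\infty$, letting $\epsilon\to0$ proves (C.4). □

## Appendix D. The Cost of Renting

### D.1. Proof of Lemma 4

For OGI with the inflated schedule, (4) gives
$$\mathsf E\,\mathrm{Rent}\le t_0+AK\sum_{t>t_0}1/H_t=o(A).$$
For Bayes UCB, $g_{i,t}\le p_t/t$. Thus (4) and Lemma B.1(ii) give $\mathsf E\,\mathrm{Rent}\le t_0+\tilde O(AT^{-c})=o(A)$.

For TS, on $\mathcal G$,
$$(p_t-L^*)^+\le2\sqrt{\bar\rho}\,\big(\sqrt{u_{i^*,t}}-\sqrt{L^*}\big)^+\le4\sqrt{\bar\rho\lambda/n_{y_{i^*}(t)}}.$$
Given $\mathcal F_{t-1}$, the arms $\pi_t$ and $i^*$ are independent and identically distributed. After multiplying the last bound by $\mathbb 1\{\pi_t\ne i^*\}$, we may therefore exchange them in its expectation. Summing over $t$ bounds the quantity in the lemma by
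$$8\,\mathsf E\sum_{i\ne i^*}\sqrt{\bar\rho\lambda N_i}+o(1).$$
For arms with $\Delta_i\ge1/T$, apply (C.1) with $\bar\rho$ in place of $L_i$. For the others, use $N_i\le T$. By (B.3), the total is at most $\mathrm{Regret}/\lambda+o(A)$. □

### D.2. Rent in Early Periods

From here on, the policy is OGI with a linear schedule. Put
$$T_1=\rho^{-(b+1)}/\eta,\qquad S=\min(A,T^{b/(b+1)}).$$
Let $I(x)$ be the smallest label with $L_i\le x$, or $\infty$ if there is none. Define $Y_t=L_{I(\ell_t)}-L^*$ when $I(\ell_t)<\infty$, and $Y_t=0$ otherwise.

**Lemma D.1.** *Assume (5) and $A=\tilde O(S)$. Then*
$$\sum_{t\le T\wedge T_1}\mathsf E\big|(p_t-L^*)^+-Y_t\big|=o(S).$$

**Proof.** On $\mathcal G$, both quantities are at most $\ell_t\vee\bar\rho$. The periods $t<\eta^2T_1$ therefore contribute $\tilde O(A\sqrt\eta)=o(S)$.

In the remaining periods, $c\rho\sqrt\eta\le\ell_t\le C\rho/\sqrt\eta$, and both quantities are at most $\rho/\eta$. By (B.2) and Lemma B.2, unsettled periods and the event $\mathcal H^c$ contribute $o(S)$.

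Fix $\epsilon\in(0,1/2)$. In the remaining periods, we also have $d=o(\ell_t)$ and $\min_{t'\le t}\ell_{t'}\sim\ell_t$. On $\mathcal H$, an arm with $L_i\le(1-\epsilon)\ell_t$ thus has $u_{i,t'}\le\ell_{t'}$ for all $t'\le t$. By the tie-breaking rule,
$$\text{no arm with label above }I((1-\epsilon)\ell_t)\text{ is pulled by time }t.\tag{D.1}$$

Now take a settled period on $\mathcal G\cap\mathcal H$.

*Case 1: $p_t>\ell_t$.* Lemma B.2 gives $\ell_t<p_t\le L^*+d$. Both quantities are then at most $d$, and $dT_1=A\eta=o(S)$.

*Case 2: $p_t\le\ell_t$.* Then $\pi_t$ belongs to $\mathcal C_t=\{i:L_i\le(1+\epsilon)\ell_t\}$. Moreover, $(p_t-L^*)^+$ differs from $\Delta_{\pi_t}$ by at most $2\ell_t/\lambda$. Since $\mathbb P(\mathcal C_t\ne\emptyset)\le\min(1,CA\ell_t^b)$, these differences contribute $O(S\log T/\lambda)=o(S)$.

It remains to compare $\Delta_{\pi_t}$ with $Y_t$. If $|\mathcal C_t|=1$, both vanish. If the first member of $\mathcal C_t$ has $L_i\le(1-\epsilon)\ell_t$, then (D.1) gives $\pi_t=I(\ell_t)$, and again they agree.

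Given $\mathcal C_t$, its first member exceeds $(1-\epsilon)\ell_t$ with probability at most $2b\epsilon$, by (F3). So the two quantities disagree with probability at most $C\epsilon\min(1,(A\ell_t^b)^2)$, and then by at most $2\ell_t$. Finally,
$$\sum_{t\le T}\ell_t\min\big(1,(A\ell_t^b)^2\big)=O(S),$$
as one sees by splitting the sum at $t=\rho^{-(b+1)}$. Letting $\epsilon\to0$ completes the proof. □

### D.3. Proof of Lemma 5

Here $S=A$ and $T_1<T$. We show that periods up to $T_1$ contribute $(r+o(1))A$, and that later periods contribute $((m-1)r+o(1))A$.

**Early periods.** Let $M_{<i}=\min_{j<i}L_j$. Telescoping the running minimum gives
$$Y_t=\sum_{i=2}^A\mathbb 1\{M_{<i}\le\ell_t\}(M_{<i}-L_i)^+.$$
Hence
$$\sum_{t\le T_1}\mathsf EY_t=\sum_{i=2}^A\mathsf E\phi(M_{<i}),\qquad\phi(x)=G(x)\,\#\{t\le T_1:G(\ell_t)\ge G(x)\}.$$
By (2), $\phi$ is uniformly bounded. It tends to $r$ uniformly on $[\rho/\lambda,\eta]$, because there $x\to0$ and $T_1G(x)\to\infty$. Uniformly over $i>\sqrt A$, the variable $M_{<i}$ lies in this interval with probability tending to one. Lemma D.1 now gives the claimed $(r+o(1))A$.

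**Late periods.** Let
$$\mathcal E=\mathcal G\cap\mathcal H\cap\{L^*\ge\rho/\lambda\}\cap\{U\le A/\eta\}.$$
Then $\mathbb P(\mathcal E^c)=O(1/\lambda)$. On $\mathcal E$, both $d$ and $\ell_t$ are $o(L^*)$ uniformly over $t>T_1$. For these $t$, we therefore have
$$p_t\le L^*+d=(1+o(1))L^*,\qquad p_t\ge(1-1/\lambda)L^*\ \text{ if $t$ is settled}.\tag{D.2}$$
Let $y_i^f$ be the state on tape $i$ just after its $f$th failure. By the tower property,
$$\mathsf E\,\kappa_{y_i^f}=1-\mathsf E\,\theta_i^K=\beta r.\tag{D.3}$$

*Upper bound.* By (4), it suffices to bound $\mathsf E\sum_i\sum_{T_1<t\le T}g_{i,t}$. Since $g_{i,t}\le K/H_t$, three parts of this sum are $o(A)$:

- The event $\mathcal E^c$ contributes $O(A\log T/\lambda)$.
- Arms with $L_i\le\eta$ contribute $O(A\eta\log T)$.
- On $\mathcal E$, unsettled periods contribute $O(A^2/(\eta T_1))=O(A\rho)$.

We group the remaining terms by the number $f$ of failures in $y=y_i(t)$. The case $f=0$ cannot occur, because it would give $p_t\le\ell_t=o(L^*)$, contrary to (D.2).

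Suppose that $f\ge m$. If $n_y\le16\lambda/\eta$, then (F3) gives
$$g_{i,t}\le\bar\rho\,(n_y\bar\rho)^{b+m}=o(1/T).$$
Otherwise, Lemma B.1(i) gives $\sqrt{\mu_y}\ge\frac34\sqrt\eta$, and (F4) gives $g_{i,t}\le e^{-\lambda}$. These terms total $o(A)$.

Now fix $i$ and $1\le f<m$. Let $t$ be the last settled late period that arm $i$ starts with exactly $f$ failures, if there is one, and put $y=y_i(t)$. In every earlier such period $t'$, the arm has no more successes than in $y$. By (F1), (F3), and (D.2),
$$g_{i,t'}\le G_y(p_{t'})\le(1+o(1))G_y(p_t)\le(1+o(1))G_y(u_t(y)).$$
By Lemma 1(iii), all these periods together contribute at most
$$(1+o(1))\,t\,G_y(u_t(y))=\kappa_y/\beta+o(1)\le\kappa_{y_i^f}/\beta+o(1).$$
The last step holds because $\kappa_y$ is nonincreasing in $s$. Summing and using (D.3) gives $((m-1)r+o(1))A$.

*Lower bound.* Fix $B$ and $\epsilon\in(0,1/2)$. Let $\mathcal Y=\{(s,f):s\le B,\ 1\le f<m\}$, and let $\mathcal I_t=\{i:y_i(t)\in\mathcal Y\}$. For $t>T_1$, Lemma 1(iii) and (F2) give
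$$\sum_{i\in\mathcal I_t}F_{y_i(t)}(p_t)=O(At^{-b/(b+1)})=o(1).$$
Conditional independence of the arms then yields
$$\mathsf E[(p_t-L^*)^+\mid\mathcal F_{t-1}]=\int_0^{p_t}\mathbb P(L^*\le x\mid\mathcal F_{t-1})\,dx\ge(1-o(1))\sum_{i\in\mathcal I_t}g_{i,t}.\tag{D.4}$$

We bound the last sum from below on $\mathcal E$. Suppose that $y=y_i^f\in\mathcal Y$, and define
$$t_y=\frac{\kappa_y}{\beta G_y(L^*)}=\rho^{-(b+f+1)+o(1)}.$$
Since $1\le f\le m-1$, we have $U+T_1=o(t_y)$ and $t_y=o(T)$.

First, arm $i$ reaches $y$ by time $\epsilon t_y$. Indeed, some period $t\in[\epsilon t_y/2,\epsilon t_y]$ is settled, and all indices in that period are at least $L^*/2$. A state with fewer than $f$ failures has index at most
$$u_t(0,f-1)=O(t^{-1/(b+f)})=o(L^*).$$

Second, Lemma 1(iii) provides a constant $t_B$, depending also on $\epsilon$, such that for all $t\ge t_B$ and $y\in\mathcal Y$,
$$u_t(y)>\ell_t,\qquad G_y(u_t(y))\ge(1-\epsilon/2)\frac{\kappa_y}{\beta t}.$$
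If also $t\le(1-\epsilon)t_y$, then (F3) gives $G_y(u_t(y))>G_y(L^*+d)$. Hence $u_t(y)>\ell_t\vee(L^*+d)\ge p_t$, by Lemma B.2. No arm is pulled in state $y$ during these periods.

Unless arm $i$ is one of the at most $t_B$ arms pulled before time $t_B$, it therefore stays in state $y$ throughout $[\epsilon t_y,(1-\epsilon)t_y]$. By (D.2) and (F3), the settled periods of this interval contribute at least
$$(1-2\epsilon-o(1))\,t_y\,G_y(L^*)=(1-2\epsilon-o(1))\,\kappa_y/\beta$$
to $\sum_tg_{i,t}$. Sum over $i$ and $f$, and take expectations in (D.4). Letting $B\to\infty$ and $\epsilon\to0$, and using (D.3), gives $((m-1)r-o(1))A$. □

## Appendix E. Remaining Proofs

### E.1. Proof of Theorem 2

*Reduction to finitely many arms.* Put $S=T^{b/(b+1)}$, $\bar A=\lceil\lambda S\rceil$, and $z=\min_{t\le T}\ell_t/(b+1)$. Suppose that $A>\bar A$. By (B.1), one of the first $\bar A$ arms is $z$-clean outside a negligible event. Its index is at most $\ell_t$ for all $t\le T$, so no arm beyond $\bar A$ is pulled.

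Deleting those arms changes the regret by $O(T\bar A^{-1/b})+o(1)=o(S)$. We may thus assume $A\le\bar A$. Then (5) holds with $q=1$, and
$$A=\tilde O(S),\qquad T\le T_1,\qquad \eta^2T_1=o(T).$$

*Rent.* Uniformly over $t\le T$, we have $\mathbb P(I(\ell_t)<\infty)\to1$. Also $\mathsf E[L\mid L\le x]\sim bx/(b+1)$ as $x\to0$, and $T\,\mathsf EL^*=o(S)$. Lemma D.1 gives
$$\mathsf E\,\mathrm{Rent}\sim\frac b{b+1}\sum_{t\le T}\ell_t\sim T\ell_T.$$

*Arms tried.* Arms are first tried in label order. By (D.1), $J\le I((1-\epsilon)\ell_T)$ on $\mathcal H$. Therefore
$$\mathsf EJ\le1/F((1-\epsilon)\ell_T)+o(S).$$
Conversely, with probability tending to one, some period $t\in[(1-\epsilon)T,T]$ is settled and $L^*+d\le\ell_t$. On $\mathcal G\cap\mathcal H$, this gives $p_t\le\ell_t$. For small $\epsilon$, it follows that $J\ge I(x)$ with $x=(1+2\epsilon)\ell_T$.

The variable $F(x)I(x)$ converges in law to a unit exponential. Applying Fatou's lemma and letting $\epsilon\to0$, we obtain $\mathsf EJ\sim1/F(\ell_T)$.

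*Buy.* By Lemma 1(ii) and the tie-breaking rule, every tried arm except the last has failed. The event $\{i\le J\}$ is independent of $L_i$ and tape $i$. Hence
$$\mathsf EV_B\ge\mathsf EJ\cdot\mathsf E[L_1(\sigma_{1,1}\wedge B)]-B.$$
Letting $B\to\infty$ in (C.3) gives $\mathsf E\,\mathrm{Buy}\ge(1-o(1))\,\mathsf EJ$. Lemma 2 with $k=1$ gives the corresponding upper bound. By (3),
$$\mathrm{Regret}\sim1/F(\ell_T)+T\ell_T.$$
Finally, (2) and (F2) give $T\ell_TF(\ell_T)\to w$ and $F(\ell_T)\sim D\ell_T^b$. Substitution yields the stated formula. □

### E.2. Proof of Proposition 1

Let $\mathcal D=\mathcal E\cap\{M_{i^*}\ge(1+3/\lambda)L^*\}$. Given $M_{i^*}$, the variable $L^*$ has the prior law conditioned to lie below $M_{i^*}$. By (F3), the second event in the definition has probability at least $(1+3/\lambda)^{-b}$. Thus $\mathbb P(\mathcal D)\to1$.

On $\mathcal D$, every settled period $t>T_1$ satisfies, by (D.2),
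$$L_{\pi_t}\le\frac{L^*+d}{1-1/\lambda}<M_{i^*}.$$
So $\pi_t=i^*$, and the period has no regret. The unsettled late periods have total rent at most $Ud\le A\rho\eta=o(A)$. By (3), on $\mathcal D$,
$$R\le\mathrm{Buy}+\sum_{t\le T_1}(p_t-L^*)^++o(A).$$
By Lemma 2 and Theorem 1(b), the first term has expectation at most $(m+o(1))A$. By Appendix D.3, the second has expectation $(r+o(1))A$. □
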